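# A Short Proof of the Efficient PTAS for Two-Strategy Anonymous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Daskalakis's theorem that a well-supported $\epsilon$-Nash equilibrium of an $n$-player two-strategy anonymous game, with $U$-bit payoffs in $[0,1]$, can be computed in time $\text{poly}(n)\cdot U\cdot(1/\epsilon)^{O(1/\epsilon^2)}$. We also prove the structural result behind it: some $\epsilon$-Nash equilibrium has either $O(1/\epsilon^3)$ randomizing players, or one mixed strategy common to all of them. The earlier proofs of this result combine several approximation theorems obtained by Stein's method. We use a single inequality, which bounds the effect of changing at most three of the players' probabilities. The argument also lowers the exponent from $O(1/\epsilon^2)$ to $O(1/\epsilon)$, although faster algorithms of a different kind are known.

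## 1 Introduction

In an *anonymous game*, a player cares about how many of her opponents choose each strategy, and not about who they are. Even with two strategies, finding an equilibrium to exponentially small error is PPAD-complete [17]. Approximation is much easier. Daskalakis and Papadimitriou [8] gave a scheme for two strategies with running time $n^{O(1/\epsilon^2)}$, and Daskalakis [6] improved this to $\text{poly}(n)\cdot(1/\epsilon)^{O(1/\epsilon^2)}$. He did so by showing that, for every positive integer $k$, there is an $O(1/k)$-Nash equilibrium of one of two forms:

(a) the randomizing players share one mixed strategy, a multiple of $\frac1{kn}$; or

(b) there are fewer than $k^3$ randomizing players, and they use multiples of $1/k^2$.

How much probability theory does this require? The proof in [6] relies on Poisson approximation [2], translated Poisson approximation [20], a comparison of translated Poisson distributions [3], and the rounding theorem of [8]. The later treatment of a variant in [10] replaces the last of these by Ehm's Binomial approximation [13], applied on an irregular grid.

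Other routes to the algorithmic result are known, and they achieve a quasi-polynomial dependence on $1/\epsilon$. They add a moment-matching theorem to the structural result [9], or use Fourier analysis and multivariate central limit theorems [7, 12]. There are also algorithms that force every player to randomize [5, 15]. These bound a player's expected regret, whereas [6] bounds the regret of every strategy in her support.

In this paper we prove both theorems of [6], structural and algorithmic, without any limit theorem or approximating family of distributions. The probabilistic argument takes from outside only the Chernoff bound and the order of magnitude of the central binomial coefficient. It also shows that in form (b) all but $k$ players can use multiples of $1/k$, which gives the running time $\text{poly}(n)\cdot(1/\epsilon)^{O(1/\epsilon)}$.

**Overview of Techniques:** Change $r\le3$ of the players' probabilities while keeping their first $r-1$ power sums fixed. The generating polynomial of the number of players choosing strategy 2 then changes by one explicit term, proportional to the change in the $r$-th power sum. If we always *increase* that power sum, the errors of successive changes telescope. When the variance is large we do this with triples, and arrive at form (a). When it is small we do it with pairs, and arrive at form (b).

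Several ingredients have a history. Varying two probabilities with a fixed sum goes back to Chebyshev and Hoeffding [16] (see [18] for higher moments), and is the basic step of pipage rounding [1]. Rounding all but one of the values in an interval to its endpoints appears in [10]. The closest antecedent of our accounting is due to Diakonikolas, Kane and Stewart [11, proof of Theorem 4], who merge pairs of tiny probabilities and charge the error to the growth of the sum of squares. They also reduce the number of distinct probabilities by means of the degree principle, and our step for triples is the simplest case of the perturbation in Riener's proof of that principle [19]. Our contribution is to combine such steps with a standard smoothness estimate, so that they yield the whole theorem.

## 2 Definitions and Notation

Let $[n]:=\{1,\ldots,n\}$. A *mixed strategy profile* is a vector $x\in[0,1]^n$, where $x_i$ is the probability that player $i$ chooses strategy 2. A coordinate is *mixed* if it lies in $(0,1)$. For $j\in[n]$, let $x_{-j}$ be $x$ with its $j$-th coordinate set to $0$, and let $x_{-0}:=x$.

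The number of players choosing strategy 2 is a sum of independent indicators with expectations $x_i$. Its generating polynomial is
$$P_x(z):=\prod_{i}(1+x_iD),\qquad\text{where } D:=z-1 .$$
We write $s_r(x):=\sum_i x_i^r$, so the variance of this sum is
$$V(x):=\sum_i x_i(1-x_i)=s_1(x)-s_2(x).$$

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. Then $\|fg\|\le\|f\|\,\|g\|$, $\|P_x\|=1$ and $\|D\|=2$. The *total variation distance* between the sums defined by $x$ and $y$ is
$$d(x,y):=\tfrac12\|P_x-P_y\|.$$
Changing one factor at a time gives
$$d(x,y)\le\sum_i|x_i-y_i|.\tag{1}$$

A *two-strategy anonymous game* consists of functions $u^i_1,u^i_2:\{0,\ldots,n-1\}\to[0,1]$, for $i\in[n]$. Player $i$ receives $u^i_s(m)$ when she plays $s$ and exactly $m$ opponents play 2. Payoffs are given as binary fractions with $U$ bits.

Let $g_i(x_{-j})$ be the expectation of $u^i_2-u^i_1$ under the distribution with generating polynomial $P_{x_{-j}}$, where $i,j\in[n]$. A value $t\in[0,1]$ is an *$\epsilon$-best response* of player $i$ to $x_{-j}$ if
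$$t>0\ \Rightarrow\ g_i(x_{-j})\ge-\epsilon\qquad\text{and}\qquad t<1\ \Rightarrow\ g_i(x_{-j})\le\epsilon .$$
The profile $x$ is an *$\epsilon$-Nash equilibrium* if every $x_i$ is an $\epsilon$-best response of player $i$ to $x_{-i}$. This is the well-supported notion used in [6].

## 3 Statement of Results

### 3.1 The Probabilistic Lemma

The following is proved in Sections 4–6.

**Theorem 3.1** *There is an absolute integer constant $c$ such that, for all positive integers $n,k$ and every $p\in[0,1]^n$, some $q\in[0,1]^n$ has the following properties.*

1. *$d(p,q)\le c/k$, and $d(p_{-j},q_{-j})\le c/k$ for all $j\in[n]$.*
2. *$q_i=p_i$ whenever $p_i\in\{0,1\}$.*
3. *One of the following holds:*

   *(a) all mixed coordinates of $q$ equal the same integer multiple of $\frac1{kn}$;*

   *(b) $q$ has fewer than $k^3$ mixed coordinates, all of them are integer multiples of $1/k^2$, and all but at most $k$ of them are integer multiples of $1/k$.*

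This contains Theorem 3.1 of [6]. The last clause of 3(b) is additional, as is the explicit preservation of the coordinates equal to $1$.

### 3.2 The Efficient PTAS

The algorithm is the search of [6], with its flow computation phrased as a matching and with a shorter list of candidates.

**Theorem 3.2** *For every $\epsilon\in(0,1)$, an $\epsilon$-Nash equilibrium of an $n$-player two-strategy anonymous game with $U$-bit payoffs in $[0,1]$ can be computed in time*
$$\text{poly}(n)\cdot U\cdot(1/\epsilon)^{O(1/\epsilon)}.$$

*Proof of Theorem 3.2:* We may assume $\epsilon\le1/2$. Set $k:=\lceil 2c/\epsilon\rceil$ and $\eta:=2c/k\le\epsilon$. By Nash's theorem the game has an exact equilibrium $p$. Let $q$ be the profile given by Theorem 3.1. Since payoffs lie in $[0,1]$, Property 1 gives $|g_i(q_{-i})-g_i(p_{-i})|\le\eta$ for all $i$. By Property 2, $q_i>0$ implies $p_i>0$, and $q_i<1$ implies $p_i<1$. Hence $q$ is an $\eta$-Nash equilibrium.

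We enumerate the vectors satisfying Property 3, up to the order of their coordinates.

- A vector of form 3(a) is determined by its number of ones, its number of mixed coordinates, and their common value. This gives at most $(n+1)^2(kn+1)$ candidates.
- A vector of form 3(b) is determined by its number of ones, the multiplicities of $\frac1k,\ldots,\frac{k-1}k$, and at most $k$ further multiples of $1/k^2$. This gives at most $(n+1)(k^3)^k(k^2)^k$ candidates.

For each candidate $x$, form the bipartite graph that joins player $i$ to position $j$ when $x_j$ is an $\eta$-best response of $i$ to $x_{-j}$. Its perfect matchings are exactly the assignments of the coordinates of $x$ to the players that give an $\eta$-Nash equilibrium. Some candidate is a rearrangement of $q$, so some graph has a perfect matching, and we output the corresponding profile.

The coefficients of $P_{x_{-j}}$ are integer multiples of $(k^2n)^{-n}$, and are found by multiplying out the linear factors. Each graph can therefore be built and tested in time $\text{poly}(n,\log k)\cdot U$. The total time is $\text{poly}(n)\cdot U\cdot k^{O(k)}$. ∎

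## 4 Overview of the Proof of Theorem 3.1

For $r\in\{1,2,3\}$, we say that $x'\in[0,1]^n$ arises from $x\in[0,1]^n$ by an *$r$-move* if the two vectors agree outside a set of $r$ coordinates and $s_\ell(x')=s_\ell(x)$ for $1\le\ell<r$. Thus a 1-move changes one coordinate arbitrarily, a 2-move preserves the mean, and a 3-move preserves the mean and the variance.

**Lemma 4.1** *There is an absolute constant $C$ such that every $r$-move from $x$ to $x'$, with $r\in\{1,2,3\}$, satisfies*
$$d(x,x')\le C\,\frac{|s_r(x')-s_r(x)|}{(1+V(x))^{r/2}}.$$

We prove this in Section 5. In Section 6 we apply it in one of two ways, according to the size of $V:=V(p)$.

- If $V\ge k^2/4$, we increase $s_3$ by 3-moves until all mixed coordinates but one coincide. The total increase is at most $V$, so the error is $O(V/V^{3/2})=O(1/k)$.
- If $V<k^2/4$, we increase $s_2$ by 2-moves until all but at most $k$ coordinates are multiples of $1/k$. The total increase is at most $2V/k$, so the error is again $O(1/k)$.

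## 5 Details of a Single Move

We first record that a sum of indicators with large variance has a smooth distribution. Estimates of this kind are standard (compare [4, Proposition 4.6]), as is the device of extracting fair coins.

**Lemma 5.1** *For $r\in\{1,2,3\}$ and $y\in[0,1]^n$, we have $\|D^rP_y\|=O\big((1+V(y))^{-r/2}\big)$, with an absolute implied constant.*

*Proof of Lemma 5.1:* Let $H:=(1+z)/2$. The coefficients of $H^m$ rise and then fall, so $\|DH^m\|$ is twice the largest of them, which is $O((1+m)^{-1/2})$. Hence
$$\|D^rH^m\|\le\|DH^{\lfloor m/r\rfloor}\|^r=O\big((1+m)^{-r/2}\big).\tag{2}$$

Put $w_i:=2\min(y_i,1-y_i)$. Then
$$1+y_iD=w_iH+(1-w_i)z^{b_i},$$
where $b_i=0$ if $y_i\le1/2$ and $b_i=1$ otherwise. Multiplying these identities gives $P_y=\mathbb E[z^BH^N]$. Here $B$ is a random nonnegative integer, and $N$ is a sum of independent indicators with mean $\lambda:=\sum_iw_i\ge V(y)$. The Chernoff bound gives $\Pr[N<\lambda/2]\le e^{-\lambda/8}$. So, by (2),
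$$\|D^rP_y\|\le\mathbb E\,\|D^rH^N\|=O\big((1+\lambda/2)^{-r/2}+e^{-\lambda/8}\big)=O\big((1+V(y))^{-r/2}\big).$$
∎

*Proof of Lemma 4.1:* Let $I$ be the set of $r$ coordinates involved in the move, and let $y$ be $x$ with these coordinates set to $0$. If $e_1,\ldots,e_r$ are the elementary symmetric polynomials of $(x_i)_{i\in I}$, then
$$P_x=(1+e_1D+\cdots+e_rD^r)\,P_y .$$
In terms of the power sums of the same $r$ numbers,
$$e_1=s_1,\qquad e_2=\tfrac12(s_1^2-s_2),\qquad e_3=\tfrac16(s_1^3-3s_1s_2+2s_3).\tag{3}$$
The move therefore fixes $e_1,\ldots,e_{r-1}$, and
$$P_{x'}-P_x=\pm\frac{s_r(x')-s_r(x)}{r}\,D^rP_y .$$
Since $V(y)\ge V(x)-3/4$, we have $1+V(y)\ge(1+V(x))/4$. Now apply Lemma 5.1. ∎

## 6 Details of the Rounding

We prove Theorem 3.1 for any integer $c\ge8C+3$. If $k\le3$, Property 1 holds automatically and we can take $q_i=\lfloor p_i\rfloor$. So let $k\ge4$, and recall that $V=V(p)$.

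### 6.1 The Case $V\ge k^2/4$

A sequence of 3-moves need not terminate, so we select its endpoint by compactness, as in Ekeland's variational principle [14]. Let $K$ be the set of $x\in[0,1]^n$ such that $x_i=p_i$ whenever $p_i\in\{0,1\}$, and
$$s_1(x)=s_1(p),\qquad s_2(x)=s_2(p),\qquad d(p,x)\le C\,\frac{s_3(x)-s_3(p)}{(1+V)^{3/2}}.$$
The set $K$ is compact and contains $p$. Let $x$ maximize $s_3$ over $K$. Then $V(x)=V$, and
$$s_3(x)-s_3(p)\le s_2(x)-s_3(p)=\sum_ip_i^2(1-p_i)\le V .$$
It follows that $d(p,x)\le C/\sqrt V\le2C/k$.

**Lemma 6.1** *No three coordinates of $x$ have values $0<\alpha<\beta\le\gamma<1$.*

*Proof of Lemma 6.1:* Suppose that three do. The cubic $f(t):=(t-\alpha)(t-\beta)(t-\gamma)$ vanishes at $\alpha$ and $\beta$, and is positive at $\frac{\alpha+\beta}2$ and at $1$. For small $\delta>0$, the cubic $f-\delta$ thus has signs $-,+,-,+$ at the points $\alpha,\frac{\alpha+\beta}2,\beta,1$. So it has three roots in $(0,1)$.

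Replace $\alpha,\beta,\gamma$ by these roots. This fixes their $e_1$ and $e_2$ and raises their $e_3$ by $\delta$. By (3), it is a 3-move that raises $s_3$ by $3\delta$. By Lemma 4.1 and the triangle inequality the new vector lies in $K$, contradicting the choice of $x$. ∎

By Lemma 6.1, all mixed coordinates of $x$ have one common value, except possibly the largest. Lower the largest to that value. This is a 1-move, and contributes at most $C/\sqrt V\le 2C/k$ to the distance. Then round the common value down to a multiple of $\frac1{kn}$, which contributes at most $1/k$ by (1). The resulting vector $q$ has Properties 2 and 3(a), and
$$d(p,q)\le(4C+1)/k.$$

These two changes alter the variance by at most $1/4$ and $1/k$ respectively, so $1+V(q)\ge V$. Passing from $p$ to $p_{-j}$, or from $q$ to $q_{-j}$, is a 1-move, and by Lemma 4.1 each contributes at most $2C/k$. Hence
$$d(p_{-j},q_{-j})\le(8C+1)/k\qquad\text{for all } j\in[n],$$
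which gives Property 1.

### 6.2 The Case $V<k^2/4$

Call the $k$ open intervals $(\frac\ell k,\frac{\ell+1}k)$, $0\le\ell<k$, *cells*. Starting from $p$, repeat the following step while some cell contains at least two coordinates:

> Choose two coordinates in the cell, one smallest and one largest. Lower the first and raise the second at the same rate, until one of them reaches an endpoint of the cell.

Each step is a 2-move that increases $s_2$, and so decreases the variance by the same amount. Each step also removes a coordinate from the cells for good. The process therefore ends, at a vector $y$ with at most one coordinate in each cell. Round these remaining coordinates down to multiples of $1/k^2$, and call the result $q$.

Coordinates equal to $0$ or $1$ are never touched, so Property 2 holds. A mixed coordinate of $y$ that is a multiple of $1/k$ contributes at least $\frac1{2k}$ to $V(y)$, and $V(y)\le V<k^2/4$. Hence $q$ has fewer than $k^3/2+k\le k^3$ mixed coordinates, and Property 3(b) holds. For Property 1 we need two facts about the process.

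**Lemma 6.2** *On the way from $p$ to $y$, each coordinate travels a total distance of at most $1/k$, and the variance decreases by at most $2V/k$.*

*Proof of Lemma 6.2:* Once a coordinate has been raised, it is the unique largest in its cell for as long as it stays there, so it is never lowered. Likewise, a lowered coordinate is never raised. Since a cell has length $1/k$, the first claim follows.

Let $v(t):=t(1-t)$, and let $L$ be the piecewise linear function that interpolates $v$ at the multiples of $1/k$. On the closure $[a,b]$ of a cell,
$$0\le v(t)-L(t)=(t-a)(b-t)\le\frac{\min(t,1-t)}k\le\frac2k\,v(t).$$
Every step preserves $\sum_iL(x_i)$, because $L$ is affine on $[a,b]$. Therefore
$$V(y)\ge\sum_iL(y_i)=\sum_iL(p_i)\ge(1-2/k)\,V.$$
∎

Fix $j\in\{0\}\cup[n]$, and follow the vector $x_{-j}$ as $x$ runs through the process. Since $k\ge4$, Lemma 6.2 gives $V(x)\ge V/2$ throughout, and so $1+V(x_{-j})\ge(1+V)/2$. The changes to $x_{-j}$ are of three kinds.

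- A step that does not involve coordinate $j$ is a 2-move of $x_{-j}$, and raises $s_2(x_{-j})$ by the amount that it lowers $V(x)$. By Lemmas 4.1 and 6.2, these steps together contribute at most $C\,\frac{2V/k}{(1+V)/2}\le 4C/k$ to the distance.
- A step that involves coordinate $j$ changes one coordinate of $x_{-j}$, by the distance that $x_j$ travels. By (1) and Lemma 6.2, these steps together contribute at most $1/k$.
- The final rounding changes at most $k$ coordinates, each by at most $1/k^2$. By (1), it contributes at most $1/k$.

Thus $d(p_{-j},q_{-j})\le(4C+2)/k$, where $j=0$ gives the bound on $d(p,q)$. This is Property 1, and the proof of Theorem 3.1 is complete. ∎
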